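\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Gaussian process regression with the wrong smoothness: Maximum likelihood, exact calibration error, and its correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In applications of Gaussian process regression, the Mat\'ern smoothness $\nu$ is usually fixed by convention, while the variance, the range and the noise level are fitted by maximum likelihood. We determine what this procedure does when the true process has another smoothness $\nu_0$. For noisy observations at random points of a Lipschitz domain in $\R^d$, the actual squared error divided by the reported posterior variance converges to $\nu/\min(\nu_0,\nu+d/2)$. When $\nu_0<\nu+d/2$ the limit is therefore $\nu/\nu_0$, whatever the dimension, the design density and the noise level. In this range the predictor attains the optimal rate without knowledge of $\nu_0$, and we find the constant. We also obtain the limiting coverage of the pointwise intervals, and a correction, computed from the same fit, that restores the nominal level. These results follow from a theory of likelihood-tuned kernel ridge regression for a deterministic truth. We characterize the functions for which the ratio converges, and show that the limit is always given by the same formula, with the Sobolev smoothness of the function in place of $\nu_0$.
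\end{abstract}

\section{Introduction}

Gaussian process regression is a standard tool in spatial statistics, computer experiments and machine learning \cite{stein99,rw}. Much of its appeal is that each prediction comes with an error bar. Both depend on a covariance function. The common practice is to take a Mat\'ern function with a conventional smoothness $\nu$, such as $3/2$ or $5/2$, and to estimate the remaining parameters by maximum likelihood. The truth will seldom have the chosen smoothness.

Wang and Jing \cite{wj} studied prediction under this kind of misspecification. For a Gaussian process of smoothness $\nu_0$, observed with noise on a quasi-uniform design, they proved that every $\nu\ge\nu_0$ gives the optimal rate if the regularization parameter has the right order. They also found that this rate and this order agree with those of kernel ridge regression for a deterministic function of Sobolev smoothness $\nu_0$. They left open the cases of random sampling and of uncertainty quantification. A third question is implicit in their work, since the right order of the regularization parameter depends on the unknown $\nu_0$.

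We answer these three questions for the maximum likelihood fit. Let $\cE_n$ be the integrated squared error of the fitted predictor and $\cV_n$ the integrated posterior variance that the fitted model reports. Our main result is
\begin{equation}\label{law}
\frac{\cE_n}{\cV_n}\longrightarrow\frac{\nu}{\min(\nu_0,\ \nu+d/2)}\qquad\text{in probability}.
\end{equation}
It holds for all $\nu,\nu_0>0$ and all $d$. The variance, range and noise level are estimated jointly, and none of them is confined to a fixed compact set. For example, suppose that a model with $\nu=5/2$ is fitted to a planar field with exponential covariance on a uniform design. Its squared error is asymptotically only $20\%$ above that of the best predictor. However, the reported variance is too small by a factor of five, and the nominal $95\%$ intervals have limiting coverage $62\%$.

The fitted model contains the information needed to repair this. The ratio of observed to expected Fisher information for the variance parameter determines the denominator in \eqref{law}. From it we construct pointwise intervals with asymptotically exact coverage, also for non-uniform designs.

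We prove \eqref{law} path by path. For a deterministic function we obtain the first-order behavior of $\cE_n$ and $\cV_n$ with no self-similarity assumption. Their ratio has a finite limit if and only if the approximation error of the function is regularly varying. The limit is then \eqref{law}, with $\nu_0$ the Sobolev smoothness. Thus the correspondence of rates found in \cite{wj} extends to the calibration constant. Table \ref{tab1} summarizes the results for a Gaussian truth.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
True smoothness & Exact order of $\cE_n$ & Limit of $\cE_n/\cV_n$\\\hline
$\nu_0<m$ & $n^{-2\nu_0/(2\nu_0+d)}$ (optimal) & $\nu/\nu_0$\\
$\nu_0=m$ & $n^{-2m/(2m+d)}(\log n)^{d/(2m+d)}$ & $\nu/m$\\
$\nu_0>m$ & $n^{-2m/(2m+d)}$ & $\nu/m$\\\hline
\end{tabular}
\caption{Mat\'ern regression fitted by maximum likelihood, with $m=\nu+d/2$.}\label{tab1}
\end{table}

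Section \ref{s:lit} reviews earlier work and Section \ref{s:pre} gives the setting. Sections \ref{s:gp} and \ref{s:krr} treat Gaussian and deterministic truths. Section \ref{s:num} evaluates the limits numerically, and Section \ref{s:con} concludes. All proofs are in the appendices.

\section{Related literature}\label{s:lit}

\subsection{Gaussian process modeling}

Most fixed-domain likelihood theory assumes that the model describes the high frequencies of the truth correctly. See \cite{zhang,stein99} for exact observations, and \cite{tang,cast} for observations with noise. Bachoc \cite{bachoc} treats misspecified models on increasing domains.

For exact observations and a fixed range, Karvonen and Bachoc \cite{kb} show that estimating the variance restores the correct \emph{order} of the conditional variance of an oversmoothed model. Petit \cite{petit} obtains precise asymptotics for a periodized Mat\'ern model, also without noise. With noise, Rivera \cite{rivera} documents the loss of coverage by simulation and proposes a correction based on cross-validation. The asymptotic expansion there requires the working predictor to be nearly efficient. That paper also notes the lack of rate results for a misspecified family with a noise term.

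\subsection{Deterministic function reconstruction}

\paragraph{Smoothing splines} The comparison of average posterior variance with average squared error goes back to Wahba \cite{wahba83} and Nychka \cite{nychka}, with the smoothing parameter chosen to minimize risk. Wahba \cite{wahba85} and Stein \cite{stein93} studied the likelihood choice through eigenvalue calculations. In a diagonal model with one unknown scale, calculations of that kind suggest the constant in \eqref{law}, although we have not seen it stated. Our Lemma \ref{l:weyl} is a version of Silverman's equivalent kernel approximation \cite{silverman}.

\paragraph{Empirical Bayes credible sets} The closest rigorous results are those of Szab\'o, van der Vaart and van Zanten \cite{svz13,svz15}, Sniekers and van der Vaart \cite{sv}, and Serra and Krivobokova \cite{sk}. They prove adaptive rates, and coverage of suitably inflated credible balls under self-similarity or polished tail conditions, for priors that can be analyzed in a fixed basis. Hadji and Szab\'o \cite{hs} prove overconfidence for a squared exponential prior. Karvonen et al.\ \cite{kw} treat exact observations.

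When the range is estimated, the covariance matrices have no common eigenbasis, and the estimate need not stay bounded. We therefore work with variational problems. This gives the sharp inflation threshold, the limiting pointwise coverage, and a necessary and sufficient condition for a calibration constant to exist.

\section{Preliminaries}\label{s:pre}

\subsection{Problem settings}

We observe $y_i=f(x_i)+\epsilon_i$ for $i=1,\dots,n$, with $x_i\in\Omega\subset\R^d$, and write $Y=(y_1,\dots,y_n)^T$. Fix $\nu>0$ and put
\[
m=\nu+d/2,\qquad \alpha=\frac d{2m},\qquad\text{so that}\quad 1-\alpha=\frac\nu m,\quad \frac{1-\alpha}{\alpha}=\frac{2\nu}{d}.
\]
The imposed correlation function with inverse range $\kappa>0$ is
\[
\Phi_\kappa(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa|x|)^\nu K_\nu(\kappa|x|)
=\frac{c_\nu\kappa^{2\nu}}{(2\pi)^d}\int_{\R^d}\frac{e^{i\omega\cdot x}\,d\omega}{(\kappa^2+|\omega|^2)^{m}},
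\]
where $c_\nu=(4\pi)^{d/2}\Gamma(m)/\Gamma(\nu)$. Let $R_\kappa=(\Phi_\kappa(x_i-x_j))_{ij}$ and $r_\kappa(x)=(\Phi_\kappa(x-x_i))_i$. For $\theta=(\sigma^2,\kappa,\tau^2)$ define
\[
\Sigma=\sigma^2R_\kappa+\tau^2I,\qquad S=\sigma^2R_\kappa\Sigma^{-1},\qquad \ell(\theta)=\log\det\Sigma+Y^T\Sigma^{-1}Y.
\]
The maximum likelihood estimator $\hat\theta$ is any measurable minimizer of $\ell$ over
\[
\Theta_n=\{\theta:\ \sigma^2\kappa^{2\nu},\ \kappa,\ \tau^2\in[n^{-\log n},n^{\log n}]\}.
\]
A minimizer exists by compactness, and $\Theta_n$ eventually contains every polynomial scaling of the parameters. The posterior mean and variance under $\theta$ are
\[
f_\theta(x)=\sigma^2r_\kappa(x)^T\Sigma^{-1}Y,\qquad v_\theta(x)=\sigma^2-\sigma^4r_\kappa(x)^T\Sigma^{-1}r_\kappa(x).
\]
Write $\hat f=f_{\hat\theta}$ and $\hat v=v_{\hat\theta}$. With $P$ the design distribution, the actual and the reported errors are
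\[
\cE_n=\int_\Omega(f-\hat f)^2\,dP,\qquad \cV_n=\int_\Omega\hat v\,dP .
\]

\subsection{Notation and conditions}

We write $a_n\simeq b_n$ if $a_n/b_n\to1$ in probability. The letters $c,C$ denote positive constants that may change between occurrences. The norm of $L_2(P)$ is $\|\cdot\|_P$, the empirical norm is given by $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$, and $\cF$ is the unitary Fourier transform. Conditions (C1)--(C3) are assumed throughout.

\begin{enumerate}
\item[(C1)] The set $\Omega$ is bounded, open and connected, with Lipschitz boundary.
\item[(C2)] The $x_i$ are independent with law $P$, whose density $p$ is continuous and positive on $\bar\Omega$.
\item[(C3)] The $\epsilon_i$ are independent and identically distributed, centered, sub-Gaussian and independent of the design. Their variance is $\sigma_\epsilon^2>0$.
\end{enumerate}
The truth satisfies one of the next two conditions.
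\begin{enumerate}
\item[(C4)] The truth is a centered stationary Gaussian process $Z$ with continuous paths, independent of the design and the noise. Its covariance is $(2\pi)^{-d}\int e^{i\omega\cdot x}\psi(\omega)\,d\omega$. For some $\nu_0>0$ and $m_0=\nu_0+d/2$, we have $\psi(\omega)\le C(1+|\omega|)^{-2m_0}$. The limit $\psi_\infty(\zeta)=\lim_{t\to\infty}t^{2m_0}\psi(t\zeta)$ exists for almost every $\zeta$, and its mean $\bar\psi$ over the unit sphere is positive.
\item[(C5)] The truth is a bounded Borel function $f$ that lies in $H^t(\Omega)$ for some $t>0$. It is not almost everywhere equal to a polynomial of degree at most $m$.
\end{enumerate}
Condition (C4) covers Mat\'ern processes of smoothness $\nu_0$ with any geometric anisotropy.

Let $c_d$ be the area of the unit sphere in $\R^d$ divided by $(2\pi)^d$, and put
\[
\Lambda(t)=\frac{\pi c_d}{2m\sin\pi t},\qquad W=\Lambda(\alpha)\int_\Omega p^\alpha\,dx,\qquad N(\lambda)=W\lambda^{-\alpha}.
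\]

\section{Calibration of misspecified Gaussian process regression}\label{s:gp}

In this section $s=\min(\nu_0,m)$. The three theorems are proved in Appendix \ref{a:gp}.

\begin{theorem}[Calibration constant and exact error]\label{t:gp}
Under (C4), $\hat\tau^2\to\sigma_\epsilon^2$ and $\cE_n/\cV_n\to\nu/s$ in probability. If $\nu_0<m$, then
\begin{equation}\label{exact}
\cE_n\simeq B^{d/(2m_0)}\Big(\frac{\nu}{\nu_0}\cdot\frac{\sigma_\epsilon^2W}{n}\Big)^{\nu_0/m_0},
\qquad B=\bar\psi\,\Lambda(\nu_0/m)\int_\Omega p^{1-\nu_0/m}\,dx .
\end{equation}
If $\nu_0\ge m$, then $\cE_n$ divided by the order in Table \ref{tab1} converges in probability to a positive finite limit, which may depend on $Z$ when $\nu_0>m$.
\end{theorem}

\begin{remark}
Suppose that $Z$ is an isotropic Mat\'ern process and the noise is Gaussian. The least possible risk given the design is then $\int v_\theta\,dP$, computed with $\nu=\nu_0$ and the true $\theta$. By \eqref{trace} below, this is asymptotic to the right side of \eqref{exact} with $\nu=\nu_0$. Hence the rate in \eqref{exact} is optimal, and maximum likelihood attains it exactly when $\nu>\nu_0-d/2$. In that range the proof also shows that $\hat\tau^2/(\hat\sigma^2\hat\kappa^{2\nu})$ has order $n^{1-m/m_0}$. This is the order prescribed in \cite{wj} for $\nu\ge\nu_0$.
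\end{remark}

We next describe the error at a point. Define
\begin{equation}\label{rho}
\rho(x)=\frac\nu m+\Big(\frac\nu s-\frac\nu m\Big)\frac{\int_\Omega p^{1-\nu/m}}{\int_\Omega p^{1-s/m}}\;p(x)^{(\nu-s)/m},
\end{equation}
and let $\mathcal N$ be a standard normal variable.

\begin{theorem}[Limiting coverage]\label{t:cov}
Under (C4), for every $t>0$,
\[
\int_\Omega\Big|\PP\big(|Z(x)-\hat f(x)|\le t\sqrt{\hat v(x)}\big)-\PP\big(|\mathcal N|\le t/\sqrt{\rho(x)}\big)\Big|\,dP(x)\to0 .
\]
For a uniform design, $\rho\equiv\nu/s$.
\end{theorem}

By \eqref{rho}, an oversmoothed model is most overconfident where the data are densest.

To correct the intervals we must estimate $s$. Following the idea of White's information matrix test \cite{white}, we divide the second derivative of $\ell$ in $\log\sigma^2$ by its expectation under the fitted model. With $S$ evaluated at $\hat\theta$, this ratio is
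\begin{equation}\label{info}
\cI_n=\frac{\tr S(I-S)-\hat\tau^{-2}\,Y^TS(I-S)(I-2S)Y}{\tr S^2}.
\end{equation}
Let $\hat s$ be the point of $[m/n,m]$ nearest to $m\cI_n-d/2$, and set
\[
\tilde v(x)=\frac\nu m\,\hat v(x)+\Big(\frac\nu{\hat s}-\frac\nu m\Big)\frac{\sum_i\hat v(x_i)}{\sum_i\hat v(x_i)^{\hat s/\nu}}\;\hat v(x)^{\hat s/\nu}.
\]
Computing $\tilde v$ requires no second fit and no knowledge of $\nu_0$ or $p$.

\begin{theorem}[Exact recalibration]\label{t:fix}
Under (C4), $\hat s\to s$ in probability, and for every $t>0$,
\[
\int_\Omega\Big|\PP\big(|Z(x)-\hat f(x)|\le t\sqrt{\tilde v(x)}\big)-\PP(|\mathcal N|\le t)\Big|\,dP(x)\to0 .
\]
\end{theorem}

\section{Relationship with kernel ridge regression}\label{s:krr}

\subsection{Smoothness of a deterministic function}

We use the notion of smoothness in \cite{wj}, which we denote by
\[
\nu_0(f)=\sup\{t\ge0:f\in H^t(\Omega)\}.
\]
For $\kappa\ge0$, $u\in H^m(\R^d)$ and $g\in H^m(\Omega)$, let
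\[
\|u\|_{m,\kappa}^2=\int(\kappa^2+|\omega|^2)^m|\cF u|^2\,d\omega,\qquad J_\kappa(g)=\inf\{\|u\|_{m,\kappa}^2:u|_\Omega=g\}.
\]
The posterior mean $f_\theta$ is the kernel ridge estimator that minimizes
\[
\frac1n\sum_i(y_i-g(x_i))^2+\lambda J_\kappa(g),\qquad\text{where}\quad\lambda=\frac{\tau^2}{nc_\nu\sigma^2\kappa^{2\nu}} .
\]
Let $\hat\lambda$ be the value of $\lambda$ at $\hat\theta$. The approximation error of $f$ is
\begin{equation}\label{G}
G(\lambda)=G_f(\lambda)=\min_{g\in H^m(\Omega)}\{\|f-g\|_P^2+\lambda J_0(g)\},
\end{equation}
a quadratic version of Peetre's $K$-functional. We call $f$ \emph{regular} if $G$ is regularly varying at zero. This means that, for some $\beta$, $G(c\lambda)/G(\lambda)\to c^\beta$ for all $c>0$ as $\lambda\to0$.

\subsection{Main results for likelihood-tuned kernel ridge regression}

The first theorem does not assume regularity. Its proof is in Appendix \ref{a:all}.

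\begin{theorem}[Arbitrary functions]\label{t:all}
Under (C5), $\hat\tau^2\to\sigma_\epsilon^2$ in probability. Moreover $\cE_n\simeq G(\hat\lambda)$, $\cV_n\simeq\sigma_\epsilon^2N(\hat\lambda)/n$, and
\begin{equation}\label{oracle}
\cE_n+\frac{2\nu}d\,\cV_n\simeq\inf_{\lambda>0}\Big\{G(\lambda)+\frac{2\nu}d\cdot\frac{\sigma_\epsilon^2N(\lambda)}n\Big\}.
\end{equation}
In particular, $\cE_n=O_\PP(n^{-2t/(2t+d)})$ if $f\in H^t(\Omega)$ with $0<t\le m$.
\end{theorem}

Theorem \ref{t:all} explains \eqref{law}. Suppose that $G(\lambda)$ is proportional to $\lambda^{s/m}$. The first-order condition in \eqref{oracle} then reads $(s/m)\cE_n\simeq(\nu/m)\cV_n$, and the dimension cancels. The next theorem shows that no other finite limit is possible. It is proved, with its corollary, in Appendix \ref{a:iff}.

\begin{theorem}[Characterization]\label{t:iff}
Assume (C5) and let $s=\min(\nu_0(f),m)$. The ratio $\cE_n/\cV_n$ converges in probability to a finite constant if and only if $f$ is regular. In that case the constant is $\nu/s$, and $m\cI_n-d/2\to s$ in probability.
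\end{theorem}

\begin{corollary}[Sharp inflation threshold]\label{c:ball}
Let $f$ satisfy (C5) and be regular. Take the $L_2(P)$ ball about $\hat f$ with a fixed posterior probability in $(0,1)$, and multiply its radius by $c$. The probability that this ball contains $f$ tends to one if $c^2>\nu/s$, and to zero if $c^2<\nu/s$.
\end{corollary}

\subsection{Regular functions and sample paths}

The next two propositions are proved in Appendix \ref{a:reg}.

\begin{proposition}\label{p:det}
A function $f$ satisfying (C5) is regular in each of the following cases.
\begin{enumerate}
\item $f\in H^m(\Omega)$.
\item $P$ is uniform and $f=f_1+f_2$, where $f_2\in H^m(\Omega)$, $f_1$ has compact support in $\Omega$, and $\int_{|\omega|>L}|\cF f_1|^2\sim cL^{-2t}$ as $L\to\infty$, for some $t\in(0,m)$. In this case $\nu_0(f)=t$.
\end{enumerate}
\end{proposition}

\begin{example}
Let $P$ be uniform. The triangle function $(1-|x|)_+$ on $\Omega=(-2,2)$, considered in \cite{wj}, has $t=3/2$. For $\nu>1$ we obtain $\cE_n/\cV_n\to2\nu/3$ and $\cE_n\simeq cn^{-3/4}$. No slowly growing factor appears, although $f\notin H^{3/2}(\Omega)$. The indicator of a ball with closure in $\Omega$ has $t=1/2$, so that $\cE_n/\cV_n\to2\nu$ in every dimension.
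\end{example}

\begin{proposition}\label{p:path}
Under (C4), almost every path satisfies (C5), is regular, and has $\min(\nu_0(Z),m)=\min(\nu_0,m)$. More precisely, almost surely as $\lambda\to0$,
\[
G_Z(\lambda)\sim
\begin{cases}
B\lambda^{\nu_0/m},&\nu_0<m,\\
(2m)^{-1}c_d\bar\psi\,|\Omega|\,\lambda\log(1/\lambda),&\nu_0=m,\\
J_0(Z)\,\lambda,&\nu_0>m.
\end{cases}
\]
\end{proposition}

\section{Numerical values of the limits}\label{s:num}

Table \ref{tab2} evaluates Theorems \ref{t:gp} and \ref{t:cov} for a uniform design with $d=2$. The entries come from the formulas, not from simulation. The last column is the limit of $\cE_n$ divided by the error of the fit with $\nu=\nu_0$. For $\nu_0<m$ and $\gamma=d/(2m_0)$, it equals
\[
\frac{m_0\sin\pi\gamma}{m}\Big(\frac1{\sin(\pi\nu_0/m)}\Big)^{\gamma}\Big(\frac{\nu}{\nu_0\sin\pi\alpha}\Big)^{1-\gamma}.
\]
In the first three rows, oversmoothing costs little in prediction and much in coverage.

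\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\nu_0$&$\nu$&$\lim\cE_n/\cV_n$&Coverage of $95\%$ intervals&Relative squared error\\\hline
$1/2$&$3/2$&$3$&$0.742$&$1.09$\\
$1/2$&$5/2$&$5$&$0.619$&$1.20$\\
$3/2$&$5/2$&$5/3$&$0.871$&$1.08$\\
$2$&$3/2$&$3/4$&$0.976$&$1.06$\\
$5/2$&$1/2$&$1/3$&$0.999$&$\infty$\\\hline
\end{tabular}
\caption{Limits for the uncorrected maximum likelihood fit.}\label{tab2}
\end{table}

\section{Conclusions and discussion}\label{s:con}

Maximum likelihood tunes a misspecified Mat\'ern model to the optimal rate whenever $\nu>\nu_0-d/2$. The reported variance is then wrong by the factor $\nu/\nu_0$, and the curvature of the likelihood identifies this factor. The same law governs Gaussian sample paths and deterministic functions.

Several questions remain. Our results are first-order limits, and we give no rate for the convergence of the coverage. Theorems \ref{t:cov} and \ref{t:fix} hold in $L_1(P)$, so they make no claim at a prescribed point or on the boundary. We have not treated fixed designs, models with one range for each coordinate, or the squared exponential kernel.

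\appendix

\section{Sobolev spaces, kernel identities and notation}

In all proofs we take $\sigma_\epsilon=1$. Rescaling the data changes the endpoints of $\Theta_n$ by constant factors, which affects no argument. Put $z=(f(x_1),\dots,f(x_n))^T$, $\epsilon=Y-z$, $\langle\epsilon,g\rangle_n=n^{-1}\sum_i\epsilon_ig(x_i)$, and $|u|_t^2=\int|\omega|^{2t}|\cF u|^2$.

We use two standard facts about Lipschitz domains \cite[Ch.~VI]{estein}, \cite[Ch.~1]{gris}. First, Stein's linear extension operator $\mathsf E$ is bounded from $L_\infty(\Omega)$ to $L_\infty(\R^d)$, and from $H^t(\Omega)$ to $H^t(\R^d)$ for each $t\ge0$. Second, the restriction norm is equivalent to the intrinsic Sobolev--Slobodeckij norm, so that
\begin{equation}\label{sob}
\|u\|_{H^t(\Omega)}\le C(\|u\|_P+|u|_t),\qquad u\in H^t(\R^d).
\end{equation}

Each $J_\kappa$ is a nonnegative quadratic form. From the definition, $J_\kappa(g)\ge c\kappa^{2m}\|g\|_P^2$, and $J_\kappa(g)\downarrow J_0(g)$ as $\kappa\downarrow0$. If $J_0(g)=0$, the intrinsic seminorm of order $m$ vanishes, so $g$ is a polynomial of degree at most $m$. By \eqref{sob},
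\[
Q_\lambda(g)=\|g\|_P^2+\lambda J_0(g)
\]
is the square of an equivalent Hilbert norm on $H^m(\Omega)$. Let $k_\lambda$ be its reproducing kernel. The minimizer in \eqref{G} is $g_\lambda=\Pi_\lambda f=\int k_\lambda(\cdot,y)f(y)\,dP(y)$. We have $G_f(\lambda)=\langle f,(I-\Pi_\lambda)f\rangle_P$ and
\begin{equation}\label{pyth}
\|f-g\|_P^2+\lambda J_0(g)=G(\lambda)+Q_\lambda(g-g_\lambda).
\end{equation}

The squared reproducing kernel Hilbert space norm for $\sigma^2\Phi_\kappa$ on $\Omega$ is $n\lambda J_\kappa/\tau^2$ \cite[Ch.~10]{wend}. The usual identities of kernel ridge regression \cite{kana} therefore read
\begin{gather}
z^T(I-S)z=n\min_g\{\|f-g\|_n^2+\lambda J_\kappa(g)\},\qquad n\lambda J_\kappa(f_\theta)=Y^TS(I-S)Y,\label{id1}\\
v_\theta(x)=\frac{\tau^2}n\sup\{g(x)^2:\|g\|_n^2+\lambda J_\kappa(g)\le1\},\qquad \tau^2\tr S=\sum_iv_\theta(x_i).\label{id2}
\end{gather}
The matrix $S=S_{\lambda,\kappa}$ depends on $\theta$ only through $(\lambda,\kappa)$, and $\lambda\,\partial_\lambda S=-S(I-S)$.

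\section{Proof of Theorem \ref{t:all}}\label{a:all}

We need six lemmas, which are proved in Appendix \ref{a:aux}.

\begin{lemma}\label{l:sup}
For $0<\lambda\le1$, $g\in H^m(\Omega)$ and bounded $h$,
\[
\|g\|_\infty^2\le C\big\{\|h\|_\infty^2+\lambda^{-\alpha}(\|h-g\|_P^2+\lambda J_0(g))\big\}.
\]
In particular $|k_\lambda(x,y)|\le C\lambda^{-\alpha}$.
\end{lemma}

\begin{lemma}\label{l:range}
For each $\delta>0$ there is $C_\delta$ such that, for all $\kappa\ge0$ and $g\in H^m(\Omega)$,
\[
J_\kappa(g)\le(1+\delta)J_0(g)+C_\delta(1\vee\kappa)^{2m}\|g\|_P^2 .
\]
\end{lemma}

\begin{lemma}\label{l:weyl}
Let $w=\Lambda(\alpha)p^{\alpha-1}$. As $\lambda\to0$, $\lambda^\alpha k_\lambda(x,x)\to w(x)$ uniformly on compact subsets of $\Omega$. Also $\lambda^\alpha\|k_\lambda(x,\cdot)\|_P^2\to(1-\alpha)w(x)$ for each $x\in\Omega$.
\end{lemma}

\begin{lemma}\label{l:G}
Let $f\in L_2(P)$. Then $G$ is concave and nondecreasing, and $G(\lambda)/\lambda$ is nonincreasing. For $\lambda\le1$ and $t\ge0$, $G(\lambda)\le C\lambda^{\min(t/m,1)}\|f\|_{H^t(\Omega)}^2$. If $f\in H^m(\Omega)$, then $G(\lambda)/\lambda\to J_0(f)$ as $\lambda\to0$, and otherwise $G(\lambda)/\lambda\to\infty$. If $f$ is not a polynomial of degree at most $m$, then $G(\lambda)\ge c(\lambda\wedge1)$ and
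\[
\liminf_{\lambda\to0}\frac{\log G(\lambda)}{\log\lambda}=\frac{\min(\nu_0(f),m)}m .
\]
\end{lemma}

\begin{lemma}\label{l:samp}
Let $f$ be bounded, $\eta\in(0,1)$ and $\lambda_-=n^{-(1-\eta)/\alpha}$. With probability tending to one, for all $\lambda\ge\lambda_-$ and $g\in H^m(\Omega)$,
\begin{align}
\big|\|g\|_n^2-\|g\|_P^2\big|&\le Q_\lambda(g)/\log n,\label{sa}\\
\big|\|f-g\|_n^2-\|f-g\|_P^2\big|&\le\{\|f-g\|_P^2+\lambda J_0(g)\}/\log n+n^{-1}\log^3n .\label{sb}
\end{align}
\end{lemma}

\begin{lemma}\label{l:noise}
Let $f$ be bounded and $M=\log^3n$. Let $U=\min(\Sigma^{-1},M)$, where the minimum is applied to the eigenvalues. Let $T$ be $U$, $U-I$, or a fixed polynomial in $S$. With probability tending to one, for all $\theta\in\Theta_n$,
\[
|\epsilon^TT\epsilon-\tr T|\le(1+\|T\|_F)\log^5n,\qquad|\epsilon^TTz|\le(1+|Tz|)\log^5n .
\]
\end{lemma}

Define
\[
F(t)=\inf_{\lambda>0}\{tG(\lambda)+(2\nu/d)N(\lambda)\},\qquad F_n=F(n).
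\]
By Lemma \ref{l:G} and (C5), there is $\eta>0$ such that $n^\eta\le F_n\le n^{1-3\eta}$ for large $n$. The infimum defining $F_n$ is then attained, at a point $\lambda^*$ in the range
\begin{equation}\label{window}
cF_n^{-1/\alpha}\le\lambda\le CF_n/n .
\end{equation}
We work on the events of Lemmas \ref{l:samp} and \ref{l:noise}. The statements below hold with probability tending to one.

\medskip\noindent\textbf{Step 1: Traces and determinants.}
For $\lambda\ge\lambda_-$ and any $\kappa$, \eqref{sa} gives $\|g\|_n^2+\lambda J_\kappa(g)\ge Q_{\lambda\wedge1}(g)/2$. By \eqref{id2} and Lemma \ref{l:sup},
\begin{equation}\label{crude}
\tr S_{\lambda,\kappa}\le C(\lambda\wedge1)^{-\alpha}.
\end{equation}
Let
\[
\cR_n=\{(\lambda,\kappa):\lambda\ge\lambda_-,\ \lambda(1\vee\kappa)^{2m}\le n^{-\eta},\ \kappa\ge n^{-\log n}\}.
\]
On $\cR_n$, Lemma \ref{l:range} and \eqref{sa} give $\|g\|_n^2+\lambda J_\kappa(g)=(1+o(1))Q_\lambda(g)$, uniformly in $g$. Now apply \eqref{id2}, Lemmas \ref{l:sup} and \ref{l:weyl}, and the law of large numbers. Since $\int w\,dP=W$, we obtain, uniformly on $\cR_n$ and in $x$,
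\begin{equation}\label{trace}
\frac{nv_\theta(x)}{\tau^2}\simeq k_\lambda(x,x),\qquad\frac n{\tau^2}\int v_\theta\,dP\simeq N(\lambda),\qquad\tr S\simeq N(\lambda).
\end{equation}
The same argument applies when $\lambda$ is multiplied by a bounded factor $b\ge1$.

We have $-\log\det(I-S_{\lambda,\kappa})=\int_\lambda^\infty\tr S_{t,\kappa}\,dt/t$. For fixed $b>1$, the range $[\lambda,b\lambda]$ contributes $(1-b^{-\alpha}+o_\PP(1))N(\lambda)/\alpha$. By \eqref{crude}, the range $[b\lambda,1]$ contributes at most $Cb^{-\alpha}N(\lambda)$. For $t\ge1$ we have $\tr S_{t,\kappa}\le\min\{C,(c_\nu t\kappa^{2\nu})^{-1}\}$, because $\tr R_\kappa=n$. So this range contributes $O(\log^2n)=o(N(\lambda))$. Letting $b\to\infty$ gives, uniformly on $\cR_n$,
\begin{equation}\label{det}
-\log\det(I-S)\simeq N(\lambda)/\alpha .
\end{equation}

\noindent\textbf{Step 2: An upper bound at the estimator.}
Let $\mu_i$ be the eigenvalues of $\Sigma$, and put
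\[
\varphi(\mu)=\log\mu+\min(\mu^{-1},M)-1,\qquad D(\theta)=z^TUz+\sum_i\varphi(\mu_i).
\]
On $\Theta_n$ we have $\mu_i\ge e^{-2\log^2n}$, so $\varphi(\mu_i)\ge M/2$ when $\mu_i<1/M$. Also $t-1-\log t\ge(t-1)^2/(2M)$ for $0<t\le M$. Hence $\varphi(\mu_i)\ge0$, $\|U-I\|_F^2\le2MD$ and $|Uz|^2\le MD$. Since $\Sigma^{-1}\succeq U$, Lemma \ref{l:noise} yields
\begin{equation}\label{lik}
\ell(\theta)-|\epsilon|^2\ge D(\theta)-(1+\sqrt{D(\theta)})\log^7n\qquad\text{on }\Theta_n .
\end{equation}
If $\tau^2\ge1/M$, then $U=\Sigma^{-1}=(I-S)/\tau^2$. In that case the matching upper bound holds, with a plus sign before the error term, and
\begin{equation}\label{D}
D=\tau^{-2}z^T(I-S)z-\log\det(I-S)-\tau^{-2}\tr S+n(\log\tau^2+\tau^{-2}-1).
\end{equation}

Fix $\delta>0$. There is a fixed $\kappa\in(0,1]$ such that, for small $\lambda$,
\[
\min_g\{\|f-g\|_P^2+\lambda J_\kappa(g)\}\le(1+\delta)G(\lambda).
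\]
Indeed, if $f\in H^m(\Omega)$, take $g=f$ and $\kappa$ small, and use Lemma \ref{l:G}. Otherwise $G(\lambda)/\lambda\to\infty$. Then take $g=g_\lambda$ and $\kappa=1$, and use Lemma \ref{l:range}.

Let $\theta^*$ have this $\kappa$, together with $\tau^2=1$ and $\lambda=\lambda^*$. By \eqref{window}, $\theta^*\in\Theta_n$ and $(\lambda^*,\kappa)\in\cR_n$. Equations \eqref{id1}, \eqref{sb}, \eqref{trace}, \eqref{det} and \eqref{D} give $D(\theta^*)\le(1+2\delta)F_n$. Since $\ell(\hat\theta)\le\ell(\theta^*)$ and $\delta$ is arbitrary, \eqref{lik} implies
\begin{equation}\label{upper}
D(\hat\theta)\le(1+o_\PP(1))F_n .
\end{equation}

\noindent\textbf{Step 3: Locating the estimator.}
From now on the parameters are those of $\hat\theta$, unless stated otherwise. Put $A=\sigma^2R_\kappa$ and $\lambda'=\lambda/\tau^2$.

By \eqref{upper}, for each $\delta>0$ at most $C_\delta F_n$ eigenvalues of $\Sigma$ lie outside $[1-\delta,1+\delta]$. Thus $\tau^2\le2$, and $A$ has at most $C_0F_n$ eigenvalues above $2$. Moreover $|z|^2\ge cn$ and $z^TUz\le2F_n$, which forces
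\begin{equation}\label{big}
\|A\|\ge cn/F_n\ge cn^{3\eta}.
\end{equation}

The eigenvalues of $A$ are the $n$ largest max--min values of the quotient $\|g\|_n^2/(\lambda'J_\kappa(g))$. Let $L_+=\lambda_-^{-1/(2m)}=n^{(1-\eta)/d}$. For any parameter with $\kappa\le L_+$, \eqref{sa} gives $\|g\|_n^2\le2Q_{\lambda_-}(g)\le C\kappa^{-2m}J_\kappa(g)$. For such parameters,
\begin{equation}\label{norm}
\|A\|\le C/(\lambda'\kappa^{2m}),\qquad\text{equivalently}\qquad\|R_\kappa\|\le Cn\kappa^{-d}.
\end{equation}

Suppose that $\hat\kappa>L_+$. The entries of $R_\kappa$ are positive and nonincreasing in $\kappa$, so $\|R_{\hat\kappa}\|\le\|R_{L_+}\|\le Cn^\eta$. Then \eqref{big} gives $\sigma^2\ge cn^{2\eta}$. As $\tr R_{\hat\kappa}=n$, at least $cn^{1-\eta}$ eigenvalues of $R_{\hat\kappa}$ exceed $1/2$. So $A$ has more than $C_0F_n$ eigenvalues above $2$, a contradiction. Hence $\hat\kappa\le L_+$, and \eqref{big} and \eqref{norm} give
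\begin{equation}\label{kap}
\lambda'\kappa^{2m}\le Cn^{-3\eta}.
\end{equation}

Take $L=C_1F_n^{1/d}\le L_+$, with $C_1$ so large that $\Omega$ contains more than $C_0F_n$ disjoint balls of radius $1/L$. Place a rescaled copy of a fixed smooth bump in each ball. On the span of these bumps, $|g|_t\le CL^t\|g\|_P$ for integer $t$, and hence for $t=m$ by H\"older's inequality. On this span we thus have $J_\kappa(g)\le C(\kappa^{2m}+L^{2m})\|g\|_P^2$ and, by \eqref{sa}, $\|g\|_n^2\ge\|g\|_P^2/2$. The max--min principle implies $\lambda'(\kappa^{2m}+L^{2m})\ge c$. With \eqref{kap}, this gives $\lambda'\ge cF_n^{-1/\alpha}$.

Now \eqref{crude} shows that $\tr A(A+I)^{-1}=\tr S_{\lambda',\kappa}\le CF_n$. So all but $o(n)$ eigenvalues of $\Sigma$ lie both in $[\tau^2,\tau^2+\delta]$ and in $[1-\delta,1+\delta]$. Therefore $\hat\tau^2\to1$ in probability, and \eqref{D} applies at $\hat\theta$.

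For all $\lambda\ge\lambda_-$ and all $\kappa$, \eqref{id1} and \eqref{sb} give
\begin{equation}\label{lower}
z^T(I-S_{\lambda,\kappa})z\ge(1-1/\log n)\,nG(\lambda)-\log^3n .
\end{equation}
By \eqref{upper}, $nG(\hat\lambda)\le CF_n$. Thus $\hat\lambda$ satisfies \eqref{window}, and $(b\hat\lambda,\hat\kappa)\in\cR_n$ for each fixed $b>0$.

\medskip\noindent\textbf{Step 4: The estimator nearly attains $F_n$.}
The last term of \eqref{D} is nonnegative. By \eqref{trace}, \eqref{det} and \eqref{lower},
\begin{align*}
D(\hat\theta)&\ge(1-o_\PP(1))\{z^T(I-S)z+(2\nu/d)N(\hat\lambda)\}\\
&\ge(1-o_\PP(1))\{nG(\hat\lambda)+(2\nu/d)N(\hat\lambda)\}\ge(1-o_\PP(1))F_n .
\end{align*}
By \eqref{upper}, both expressions in braces are $\simeq F_n$. Evaluating the objective at $2\hat\lambda$ gives $F_n\le2nG(\hat\lambda)+2^{-\alpha}(1+o_\PP(1))F_n$. Consequently
\begin{equation}\label{tight}
nG(\hat\lambda)+(2\nu/d)N(\hat\lambda)\simeq F_n,\qquad z^T(I-S)z\simeq nG(\hat\lambda)\ge cF_n .
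\end{equation}

\noindent\textbf{Step 5: The score equation determines the error.}
By \eqref{window}, $\hat\sigma^2\hat\kappa^{2\nu}$ lies between two fixed powers of $n$. So the derivative of $\ell$ in $\sigma^2$ vanishes, which gives
\begin{equation}\label{score}
n\hat\lambda J_{\hat\kappa}(\hat f)=Y^TS(I-S)Y=\hat\tau^2\tr S .
\end{equation}
Let $q$ be a fixed polynomial. If $q(0)=0$, then $\|q(S)\|_F^2\le C\tr S\le CF_n$. If $q(1)=0$, then $|q(S)z|^2\le Cz^T(I-S)z\le CF_n$. In these two cases Lemma \ref{l:noise} gives, respectively,
\begin{equation}\label{poly}
\epsilon^Tq(S)\epsilon=\tr q(S)+o_\PP(F_n),\qquad\epsilon^Tq(S)z=o_\PP(F_n).
\end{equation}
Thus \eqref{score} becomes $z^TS(I-S)z=\tr S^2+o_\PP(F_n)$. It follows that
\begin{align*}
n\|f-\hat f\|_n^2=|(I-S)z-S\epsilon|^2&=z^T(I-S)^2z+\tr S^2+o_\PP(F_n)\\
&=z^T(I-S)z+o_\PP(F_n).
\end{align*}
By \eqref{score}, $n\hat\lambda J_0(\hat f)\le CF_n$. So \eqref{sb} and \eqref{tight} give $\cE_n\simeq G(\hat\lambda)$. The claim on $\cV_n$ follows from \eqref{trace}, and \eqref{oracle} follows from \eqref{tight}. The rate follows from Lemma \ref{l:G} with $\lambda=n^{-2m/(2t+d)}$. \qed

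\section{Proofs of Theorem \ref{t:iff} and Corollary \ref{c:ball}}\label{a:iff}

\noindent\textbf{Step 1: Sufficiency.}
Let $G$ be regularly varying with index $\beta$. Then $\log G(\lambda)/\log\lambda\to\beta$, so $\beta=s/m\in(0,1]$ by Lemma \ref{l:G}. Define $\lambda_n\to0$ and $N_n=N(\lambda_n)$ by
\begin{equation}\label{bal}
\beta nG(\lambda_n)=(1-\alpha)N_n .
\end{equation}
Locally uniformly in $b>0$,
\[
\{nG(b\lambda_n)+(2\nu/d)N(b\lambda_n)\}/N_n\to(1-\alpha)(b^\beta/\beta+b^{-\alpha}/\alpha).
\]
The limit has a unique minimum at $b=1$ and diverges at $0$ and $\infty$. Each term on the left is positive and monotone in $b$. Hence \eqref{tight} implies that $\hat\lambda\simeq\lambda_n$ and that $F_n/N_n$ has a positive limit. Theorem \ref{t:all} now gives $\cE_n/\cV_n\to(1-\alpha)/\beta=\nu/s$.

\medskip\noindent\textbf{Step 2: The information ratio.}
Write $S_b=S_{b\hat\lambda,\hat\kappa}$. We claim that, in probability for each $b>0$,
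\begin{equation}\label{curves}
\tr S_b/N_n\to b^{-\alpha},\qquad z^T(I-S_b)z/N_n\to b^\beta(1-\alpha)/\beta .
\end{equation}
The first limit follows from \eqref{trace}. The lower bound in the second follows from \eqref{lower}.

For the upper bound, let $\Delta=J_{\hat\kappa}-J_0$, a nonnegative quadratic form. Let $\bar g$ attain the minimum in \eqref{id1} at $\hat\theta$. By \eqref{sb} and \eqref{pyth}, that minimum is at least
\[
(1-o_\PP(1))\{G(\hat\lambda)+Q_{\hat\lambda}(\bar g-g_{\hat\lambda})\}+\hat\lambda\Delta(\bar g).
\]
By \eqref{tight}, both $\hat\lambda\Delta(\bar g)$ and $Q_{\hat\lambda}(\bar g-g_{\hat\lambda})$ are $o_\PP(N_n/n)$. Applying \eqref{pyth} to $g_{b\hat\lambda}$, we then get $Q_{\hat\lambda}(g_{b\hat\lambda}-\bar g)=O_\PP(N_n/n)$. Lemma \ref{l:range} gives $\hat\lambda\Delta\le o(1)Q_{\hat\lambda}$ on $\cR_n$. Hence
\[
\hat\lambda\Delta(g_{b\hat\lambda})\le2\hat\lambda\Delta(\bar g)+2\hat\lambda\Delta(g_{b\hat\lambda}-\bar g)=o_\PP(N_n/n).
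\]
Using $g_{b\hat\lambda}$ as a competitor in \eqref{id1} and applying \eqref{sb} proves \eqref{curves}.

An eigenvalue $t$ of $S$ becomes $t/(t+b(1-t))$ in $S_b$. This function of $b$ is convex, and its derivative is concave. Convergence of convex functions to a differentiable limit implies convergence of their derivatives. So \eqref{curves} may be differentiated twice at $b=1$. In probability,
\begin{align*}
\tr S(I-S)/N_n&\to\alpha,&2\tr S(I-S)^2/N_n&\to\alpha(1+\alpha),\\
z^TS(I-S)z/N_n&\to1-\alpha,&2z^TS(I-S)^2z/N_n&\to(1-\alpha)(1-\beta).
\end{align*}
Use $S(I-S)(I-2S)=2S(I-S)^2-S(I-S)$ and \eqref{poly}. The numerator of \eqref{info}, divided by $N_n$, tends to
\[
\alpha-\{\alpha(1+\alpha)+(1-\alpha)(1-\beta)-1\}=(1-\alpha)(\alpha+\beta).
\]
Also $\tr S^2/N_n\to1-\alpha$. Thus $\cI_n\to\alpha+\beta=(s+d/2)/m$.

\medskip\noindent\textbf{Step 3: Necessity.}
Suppose that $\cE_n/\cV_n$ tends to a finite constant. By Theorem \ref{t:all} and \eqref{tight}, $nG(\hat\lambda)/F_n$ tends in probability to some $\gamma\in(0,1)$. Choosing suitable realized values of $\hat\lambda$, we obtain a deterministic sequence $\lambda_n\to0$ with
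\begin{equation}\label{split}
nG(\lambda_n)\sim\gamma F(n),\qquad(2\nu/d)N(\lambda_n)\sim(1-\gamma)F(n).
\end{equation}
The function $F$ is nondecreasing and $F(t)/t$ is nonincreasing. So $F$ preserves asymptotic equivalence of its arguments, and the same is true of $G$.

Using $\lambda_{\lfloor t\rfloor}$ as a competitor for $F(bt)$ gives, for every $b>0$,
\[
\limsup_{t\to\infty}F(bt)/F(t)\le1+\gamma(b-1).
\]
Apply this $k$ times with $b^{1/k}$ and let $k\to\infty$. The upper limit is then at most $b^\gamma$. The same bound for $1/b$ shows that $F(bt)/F(t)\to b^\gamma$. By \eqref{split},
\[
\lambda_{n+1}/\lambda_n\to1,\qquad\lambda_{\lfloor bn\rfloor}/\lambda_n\to b^{-\gamma/\alpha},\qquad G(\lambda_{\lfloor bn\rfloor})/G(\lambda_n)\to b^{\gamma-1}.
\]
Every small $\lambda$ is within a factor $1+o(1)$ of some $\lambda_n$. Hence $G$ is regularly varying with index $\alpha(1-\gamma)/\gamma$. \qed

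\medskip\noindent\textbf{Proof of Corollary \ref{c:ball}.}
The posterior covariance operator on $L_2(P)$ has trace $\cV_n$. By \eqref{sa}, its norm is
\[
\frac{\hat\tau^2}n\sup_g\frac{\|g\|_P^2}{\|g\|_n^2+\hat\lambda J_{\hat\kappa}(g)}\le\frac{2\hat\tau^2}n=o_\PP(\cV_n).
\]
The squared distance of a posterior draw from $\hat f$ thus has mean $\cV_n$ and variance $o_\PP(\cV_n^2)$. So the squared radius of the ball is $\simeq\cV_n$, and Theorem \ref{t:iff} applies. \qed

\section{Proofs of Propositions \ref{p:det} and \ref{p:path}}\label{a:reg}

\noindent\textbf{Proof of Proposition \ref{p:det}.}
The first case follows from Lemma \ref{l:G}. In the second, $G_f^{1/2}$ is a seminorm in $f$ and $G_{f_2}=O(\lambda)$. So it suffices to prove that $G_{f}(\lambda)\sim c\lambda^{t/m}$ for $f=f_1$.

Put $T(L)=\int_{|\omega|>L}|\cF f|^2$, and recall that $p$ is constant. The problem on the whole space has the value
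\begin{align*}
G^\infty(\lambda)&=\min_u\{p\|f-u\|_{L_2(\R^d)}^2+\lambda|u|_m^2\}=\int\frac{p\lambda|\omega|^{2m}}{p+\lambda|\omega|^{2m}}|\cF f|^2\,d\omega\\
&=p\int_0^\infty\frac{T((pb/\lambda)^{1/(2m)})}{(1+b)^2}\,db\sim c\lambda^{t/m},
\end{align*}
by dominated convergence. Clearly $G\le G^\infty$.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi f=f$. The commutator of $(1-\nabla^2)^{m/2}$ with multiplication by $\chi$ has order $m-1$. For $\kappa\ge1$ this gives
\[
|\chi u|_m\le\|u\|_{H^m}+C\|u\|_{H^{m-1}}\le(1+C\kappa^{-\min(1,m)})\|u\|_{m,\kappa}.
\]
Fix $\kappa$ large and apply Lemma \ref{l:range}. For any $\delta>0$ we get $|\chi g|_m^2\le(1+\delta)J_0(g)+C_\delta\|g\|_P^2$. Taking $u=\chi g_\lambda$ yields $G^\infty\le(1+\delta)G+C_\delta\lambda$. Hence $G\sim G^\infty$, and $\nu_0(f)=t$ by Lemma \ref{l:G}. \qed

\medskip
For sample paths we use plane waves $e_\omega(x)=e^{i\omega\cdot x}$, and extend the quadratic forms to complex functions. The next lemma is proved in Appendix \ref{a:aux}.

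\begin{lemma}\label{l:wave}
Suppose that $|\omega_j|\to\infty$ and $t_j=\lambda_j|\omega_j|^{2m}\to t\in[0,\infty)$. Then
\[
\frac{G_{e_{\omega_j}}(\lambda_j)}{t_j}\to\int_\Omega\frac p{p+t}\,dx,\qquad\Big\|\Pi_{\lambda_j}e_{\omega_j}-\frac p{p+t}\,e_{\omega_j}\Big\|_P\to0 .
\]
\end{lemma}

\noindent\textbf{Proof of Proposition \ref{p:path}.}
Paths are bounded on $\bar\Omega$. A finite difference of order $k>m$ with a small step $h\neq0$ has variance $(2\pi)^{-d}\int|e^{i\omega\cdot h}-1|^{2k}\psi>0$. So almost surely $Z|_\Omega$ is not a polynomial of degree at most $m$. By Lemma \ref{l:G}, it remains to prove the asymptotic formulas.

If $\nu_0>m$, then $\E\|\chi Z\|_{H^m}^2<\infty$ for every $\chi\in C_c^\infty(\R^d)$, and Lemma \ref{l:G} applies. In the other cases, put $L=\lambda^{-1/(2m)}$ and use
\begin{equation}\label{mean}
\E G_Z(\lambda)=(2\pi)^{-d}\int G_{e_\omega}(\lambda)\psi(\omega)\,d\omega,\qquad G_{e_\omega}(\lambda)\le\min\{1,C\lambda(1+|\omega|)^{2m}\}.
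\end{equation}

Let $\beta=\nu_0/m<1$, and substitute $\omega=L\zeta$. The integrand of $\lambda^{-\beta}\E G_Z(\lambda)$ is $(2\pi)^{-d}G_{e_{L\zeta}}(\lambda)L^{2m_0}\psi(L\zeta)$. It is at most $C|\zeta|^{-2m_0}$ for $|\zeta|\ge1$, and at most $C(1+|\zeta|^{2m-2m_0})$ for $|\zeta|\le1$. These bounds are integrable because $0<\nu_0<m$. By Lemma \ref{l:wave},
\[
\lambda^{-\beta}\E G_Z(\lambda)\to(2\pi)^{-d}\int_\Omega\int\frac{p(x)|\zeta|^{2m}}{p(x)+|\zeta|^{2m}}\psi_\infty(\zeta)\,d\zeta\,dx=B .
\]
We also have $\|e_\omega-\Pi_\lambda e_\omega\|_P^2\le G_{e_\omega}(\lambda)$. The same domination and the second part of Lemma \ref{l:wave} therefore give the following limit in $L_1(P)$, which we record for later use:
\begin{equation}\label{bias}
\lambda^{-\beta}\,\E(Z-\Pi_\lambda Z)^2\to(2\pi)^{-d}\int\frac{|\zeta|^{4m}\psi_\infty(\zeta)}{(p+|\zeta|^{2m})^2}\,d\zeta=\frac{(1-\beta)B\,p^{-\beta}}{\int_\Omega p^{1-\beta}} .
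\end{equation}

Let $\nu_0=m$. By Lemma \ref{l:wave} with $t=0$, for each $\delta>0$ there is $b$ such that $G_{e_\omega}(\lambda)/(\lambda|\omega|^{2m})$ is within $\delta$ of $|\Omega|$ whenever $b\le|\omega|\le L/b$. For fixed $b$, the other frequencies contribute $O(\lambda)$ to \eqref{mean}. Hence $\E G_Z(\lambda)\sim c_d\bar\psi|\Omega|\,\lambda\log L$.

Finally, $G_Z(\lambda)$ is the squared norm of the Gaussian element $(I-\Pi_\lambda)^{1/2}Z$ of $L_2(P)$. Its variance is at most $2\E G_Z(\lambda)$ times the norm of the covariance operator of that element. This norm is the supremum of $G_h(\lambda)$ over the unit ball of the Cameron--Martin space of $Z$. By (C4) that ball is bounded in $H^{m_0}(\Omega)$, so Lemma \ref{l:G} gives
\[
\operatorname{Var}G_Z(\lambda)\le C\lambda^{\min(m_0/m,1)}\,\E G_Z(\lambda).
\]
The variance of $G_Z/\E G_Z$ is thus $O(\lambda^c)$ if $\nu_0<m$, and $O(1/\log L)$ if $\nu_0=m$. By Chebyshev's inequality and the Borel--Cantelli lemma, $G_Z/\E G_Z\to1$ almost surely along $\lambda_j=e^{-\sqrt j}$ in the first case, and along $\lambda_j=e^{-j^2}$ in the second. Monotonicity of $G_Z(\lambda)$ and of $G_Z(\lambda)/\lambda$, respectively, fills the gaps. \qed

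\section{Proofs of Theorems \ref{t:gp}, \ref{t:cov} and \ref{t:fix}}\label{a:gp}

\noindent\textbf{Proof of Theorem \ref{t:gp}.}
Condition on $Z$. By Proposition \ref{p:path}, Theorems \ref{t:all} and \ref{t:iff} apply to almost every path. They give the first two limits, and $\cE_n\simeq G_Z(\lambda_n)$ with $\lambda_n$ from \eqref{bal}. Solving \eqref{bal} with the formulas of Proposition \ref{p:path} gives \eqref{exact} and the orders in Table \ref{tab1}. Conditional convergence in probability implies unconditional convergence, by bounded convergence. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t:cov}.}
We first linearize the estimator for a fixed regular $f$. Let $\lambda_n$ be any deterministic sequence equivalent to the solution of \eqref{bal}, and let $N_n=N(\lambda_n)$. Abbreviate $Q=Q_{\lambda_n}$, $k=k_{\lambda_n}$ and $g=g_{\lambda_n}$. Put $\xi=n^{-1}\sum_i\epsilon_ik(x_i,\cdot)$. By the reproducing property,
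\begin{equation}\label{expand}
nQ(\hat f-g-\xi)=nQ(\hat f-g)-2n\langle\epsilon,\hat f-g\rangle_n+nQ(\xi).
\end{equation}

By \eqref{pyth}, Theorem \ref{t:all} and \eqref{score}, the first term is
\[
n\cE_n-nG(\lambda_n)+n\lambda_nJ_0(\hat f)\le(1+o_\PP(1))N_n .
\]
For the second term,
\[
n\langle\epsilon,\hat f-g\rangle_n=\epsilon^TS\epsilon-\epsilon^T(I-S)z+n\langle\epsilon,f-g\rangle_n\simeq N_n .
\]
Here we used \eqref{poly}, and the fact that the last summand has second moment at most $nG(\lambda_n)$. The third term is $n^{-1}\sum_{i,j}\epsilon_i\epsilon_jk(x_i,x_j)$. Its diagonal part has mean $\int k(x,x)\,dP\sim N_n$ and variance $O(N_n^2/n)$. The rest has second moment at most $2\iint k^2\,dP\,dP\le2\int k(x,x)\,dP$. So $nQ(\xi)\simeq N_n$.

The leading terms in \eqref{expand} cancel, and its left side is nonnegative. Therefore
\begin{equation}\label{lin}
\|\hat f-g-\xi\|_P^2=o_\PP(N_n/n).
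\end{equation}
For fixed $x$, $\xi(x)$ is an average of independent centered terms. Lindeberg's condition holds because $|k|\le CN_n=o(\sqrt{nN_n})$. Lemma \ref{l:weyl} and \eqref{trace} give
\begin{equation}\label{clt}
\sqrt{n/N_n}\,\xi(x)\Rightarrow\sqrt{(1-\alpha)w(x)/W}\;\mathcal N,\qquad \frac{n\hat v(x)}{N_n}\simeq\frac{w(x)}W=\frac{p(x)^{\alpha-1}}{\int_\Omega p^\alpha}.
\end{equation}

Now let $f=Z$ and $\beta=\nu_0/m<1$. By Proposition \ref{p:path}, $\lambda_n$ can be chosen not to depend on $Z$. Then $Z(x)-g(x)$ is a centered Gaussian variable, independent of $\xi(x)$. By \eqref{bal} and \eqref{bias}, its variance multiplied by $n/N_n$ converges in $L_1(P)$ to
\[
\frac{(1-\alpha)(1-\beta)}\beta\cdot\frac{p(x)^{-\beta}}{\int_\Omega p^{1-\beta}} .
\]
By \eqref{lin}, $\int\E\{1\wedge\sqrt{n/N_n}\,|\hat f-g-\xi|\}\,dP\to0$. Every subsequence therefore has a further subsequence along which these two limits hold at almost every $x$. For such $x$, \eqref{clt} and Slutsky's lemma give
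\begin{equation}\label{normal}
(Z(x)-\hat f(x))/\sqrt{\hat v(x)}\Rightarrow\sqrt{\rho(x)}\,\mathcal N,
\end{equation}
because $(1-\alpha)(1-\beta)/\beta=\nu/s-\nu/m$ and $1-\alpha-\beta=(\nu-s)/m$. Dominated convergence proves the theorem in this case.

If $\nu_0\ge m$, condition on $Z$. Here $\beta=1$. The inequality $G(2\lambda)\le G(\lambda)+\lambda J_0(g_\lambda)$ gives $\|Z-g_\lambda\|_P^2\le2G(\lambda)-G(2\lambda)=o(G(\lambda))$. So $Z-g$ can be absorbed into the remainder in \eqref{lin}. The same subsequence argument gives \eqref{normal} conditionally, with $\rho=1-\alpha=\nu/m$. This proves the theorem conditionally on $Z$, and integrating over $Z$ finishes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t:fix}.}
Theorem \ref{t:iff} and Proposition \ref{p:path} give $\hat s\to s$. The ratio $\tilde v/\hat v$ does not change when $\hat v$ is multiplied by a constant. By \eqref{trace} and Lemmas \ref{l:sup} and \ref{l:weyl}, the function $n\hat\lambda^\alpha\hat v$ is uniformly bounded with probability tending to one. It converges in probability, uniformly on compact subsets of $\Omega$, to $\Lambda(\alpha)p^{-\nu/m}$. The law of large numbers now gives $\tilde v(x)/\hat v(x)\to\rho(x)$ in probability for every $x\in\Omega$. Combine this with \eqref{normal} and conclude as before. \qed

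\section{Proof of auxiliary lemmas}\label{a:aux}

\subsection{Proof of Lemma \ref{l:sup}}

Let $L=\lambda^{-1/(2m)}\ge1$. Let $T_L$ be the Fourier multiplier $\chi(\omega/L)$, where $\chi\in C_c^\infty$ equals one on the unit ball. Write
\[
\mathsf Eg=T_L\mathsf Eh+T_L\mathsf E(g-h)+(I-T_L)\mathsf Eg .
\]
Apply Young's inequality to the first term, and the Cauchy--Schwarz inequality in frequency to the other two. This gives
\[
\|g\|_\infty\le C\{\|h\|_\infty+L^{d/2}\|h-g\|_P+L^{d/2-m}\|g\|_{H^m(\Omega)}\}.
\]
By \eqref{sob}, $\|g\|_{H^m(\Omega)}\le C(\|h\|_\infty+\|h-g\|_P+J_0(g)^{1/2})$, and the first claim follows. Taking $h=0$ bounds $k_\lambda(x,x)=\sup_gg(x)^2/Q_\lambda(g)$, and hence $|k_\lambda(x,y)|$. \qed

\subsection{Proof of Lemma \ref{l:range}}

We may assume that $\kappa\ge1$. Let $u\in H^m(\R^d)$ extend $g$, and let $b\ge2$ be an integer. For at least one $L\in\{\kappa b,\kappa b^2,\dots,\kappa b^b\}$, the shell $L<|\omega|\le bL$ carries at most a fraction $1/b$ of $|u|_m^2$. Split $u=u_-+u_+$ into the frequencies $|\omega|\le L$ and $|\omega|>L$. Since $2m>1$,
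\[
\|u_+\|_{L_2}^2\le2b^{-1}L^{-2m}|u|_m^2,\qquad\|u_+\|_{m,\kappa}^2\le(1+b^{-2})^m|u|_m^2,\qquad|u_-|_{2m}\le L^m|u|_m .
\]
Put $a=L^m\|g\|_P+b^{-1/2}|u|_m$ and $h=\mathsf E(u_-|_\Omega)$. On $\Omega$ we have $u_-=g-u_+$, so $\|h\|_{L_2}\le CL^{-m}a$. By \eqref{sob}, $\|h\|_{H^{2m}}\le C(L^{-m}a+L^m|u|_m)$. Hence
\begin{align*}
\|h\|_{m,\kappa}^2&\le C(\kappa^{2m}\|h\|_{L_2}^2+\|h\|_{L_2}\|h\|_{H^{2m}})\le C(a^2+a|u|_m)\\
&\le Cb^{-1/2}|u|_m^2+C_b\kappa^{2m}\|g\|_P^2,
\end{align*}
where only $C_b$ depends on $b$. The function $u_++h$ extends $g$. Apply the triangle inequality, choose $b$ large, and take the infimum over $u$. \qed

\subsection{Proof of Lemma \ref{l:weyl}}

Let $x'\to x\in\Omega$ and $L=\lambda^{-1/(2m)}\to\infty$. Put $p_L(y)=p(x'+y/L)$, with $p$ extended by zero, and $p_0=p(x)$. Rescaling gives
\[
\lambda^\alpha k_\lambda(x',x')=\sup_{u\in H^m(\R^d)}\frac{u(0)^2}{\int p_Lu^2+|u|_m^2}.
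\]
Note that $w(x)=(2\pi)^{-d}\int(p_0+|\zeta|^{2m})^{-1}d\zeta$. The choice $\cF u=(p_0+|\zeta|^{2m})^{-1}$ and dominated convergence show that the lower limit is at least $w(x)$.

For $h\in C_c^\infty(\R^d)$, put $\tilde h(\zeta)=\int h(y)e^{i\zeta\cdot y}dy$. Then $u(0)=\int uh+(2\pi)^{-d/2}\int(1-\tilde h)\cF u$. Also $p_L\to p_0$ uniformly on the support of $h$. By the Cauchy--Schwarz inequality, the upper limit is at most
\[
(2\pi)^{-d}\int\big\{|\tilde h|^2/p_0+|1-\tilde h|^2|\zeta|^{-2m}\big\}\,d\zeta .
\]
This expression equals $w(x)$ when $\tilde h$ is replaced by $p_0/(p_0+|\zeta|^{2m})$.

To approximate that function, fix an integer $j\ge m/2$. Choose $h_0\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,2j$. Then $p_0/(p_0+|\zeta|^{2m})-\tilde h_0$ belongs to $L_2((1+|\zeta|^{-2m})d\zeta)$. The functions $|\zeta|^{2j}\tilde h_1$ with $h_1\in C_c^\infty$ are dense in this space. Indeed, $C_c^\infty$ is dense in the Schwartz space, so their closure contains $C_c^\infty(\R^d\setminus\{0\})$. Taking $h=h_0+(-\nabla^2)^jh_1$ proves the first claim.

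For the second claim, let $g=k_\lambda(x,\cdot)$. For $b>0$,
\[
k_{b\lambda}(x,x)\ge2g(x)-Q_{b\lambda}(g)=k_\lambda(x,x)-(b-1)\lambda J_0(g).
\]
Divide by $k_\lambda(x,x)$, let $\lambda\to0$, and then let $b\to1$ from each side. This gives $\lambda J_0(g)/k_\lambda(x,x)\to\alpha$. Finally, $\|g\|_P^2=k_\lambda(x,x)-\lambda J_0(g)$. \qed

\subsection{Proof of Lemma \ref{l:G}}

The function $G$ is an infimum of affine functions with nonnegative coefficients. This gives concavity, both monotonicity statements, and $G(\lambda)\ge G(1)(\lambda\wedge1)$. Moreover $G(1)=0$ only if $f$ is a polynomial of degree at most $m$. The upper bound follows by truncating $\mathsf Ef$ at frequency $\lambda^{-1/(2m)}$; compare \cite{wj}.

If $f\in H^m(\Omega)$, then $G(\lambda)\le\lambda J_0(f)$. Conversely, suppose that $G(\lambda)/\lambda$ is bounded. Then $g_\lambda$ is bounded in $H^m(\Omega)$ and tends to $f$ in $L_2(P)$. So $f\in H^m(\Omega)$, and $J_0(f)\le\lim G(\lambda)/\lambda$ by weak lower semicontinuity.

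The bounds already proved show that the lower limit in the lemma lies between $\min(\nu_0(f),m)/m$ and $1$. Suppose that it exceeds $t/m$, where $0<t<m$. Then $G(\lambda)\le C\lambda^{t/m}$. Let $\lambda_j=2^{-2mj}$ and $h_j=g_{\lambda_{j+1}}-g_{\lambda_j}$. We have $\|h_j\|_P\le C2^{-jt}$ and $\|h_j\|_{H^m(\Omega)}\le C2^{j(m-t)}$. By interpolation, $f=g_1+\sum_{j\ge0}h_j$ converges in $H^{t'}(\Omega)$ for each $t'<t$. Thus $\nu_0(f)\ge t$, which proves the formula. \qed

\subsection{Proof of Lemma \ref{l:samp}}

The right sides increase with $\lambda$, so take $\lambda=\lambda_-$. We use Rudelson's inequality in the form of \cite[Theorem 3.1]{rv07}. Let $X_i$ be independent copies of a random vector with $|X|\le a$ and $\|\E X\otimes X\|\le1$. Then
\[
\E\Big\|n^{-1}\sum_iX_i\otimes X_i-\E X\otimes X\Big\|\le Ca\sqrt{(\log n)/n},
\]
provided that the right side is below one. The bound does not involve the dimension, and it extends to separable Hilbert spaces by projection. Apply it to $X_i=k_\lambda(x_i,\cdot)$ in the norm $Q_\lambda^{1/2}$. Here $a^2\le Cn^{1-\eta}$ by Lemma \ref{l:sup}. With $P_n$ the empirical measure, we obtain
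\[
\sup_{Q_\lambda(h)\le1}|(P_n-P)h^2|=O_\PP(n^{-\eta/2}\sqrt{\log n}),
\]
which proves \eqref{sa}.

Write $f-g=r+h$, where $r=f-g_\lambda$ and $h=g_\lambda-g$, and let $G=G(\lambda)$. Then $\|r\|_P^2\le G$, and $\|r\|_\infty^2\le C(1+n^{1-\eta}G)$ by Lemma \ref{l:sup}. Chebyshev's inequality gives
\[
(P_n-P)r^2=O_\PP(\sqrt{G/n}+n^{-\eta/2}G)=O_\PP(G/\log^2n+n^{-1}\log^2n).
\]
The supremum of $|(P_n-P)(rh)|$ over $Q_\lambda(h)\le1$ is the norm of the centered average of the vectors $r(x_i)X_i$. Its second moment is at most $Cn^{-\eta}G$. So the cross term is $O_\PP(n^{-\eta/2})(G+Q_\lambda(h))$, uniformly in $h$. Adding the three terms and using \eqref{pyth} proves \eqref{sb}. \qed

\subsection{Proof of Lemma \ref{l:noise}}

Condition on the design. For a fixed matrix $T$, the Hanson--Wright inequality \cite[Theorem 1.1]{rv13} and the sub-Gaussian tail bound give
\begin{align*}
\PP(|\epsilon^TT\epsilon-\tr T|>t)&\le2\exp\{-c\min(t^2/\|T\|_F^2,\ t/\|T\|)\},\\
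\PP(|\epsilon^TTz|>t)&\le2\exp(-ct^2/|Tz|^2).
\end{align*}
For fixed $\theta$, the two claims with their right sides halved therefore fail with probability at most $4\exp(-c\log^5n)$.

Take a grid in $\Theta_n$ with spacing $\delta=e^{-\log^3n}$ in the coordinates $(\log\sigma^2\kappa^{2\nu},\log\kappa,\log\tau^2)$. It has at most $e^{4\log^3n}$ points, so a union bound applies. Let $\theta'$ be a grid point nearest to $\theta$. The spectral representation of $\Phi_\kappa$ gives $e^{-C\delta}\Sigma\preceq\Sigma'\preceq e^{C\delta}\Sigma$. Hence $\|S-S'\|\le C\delta$ and $\|\Sigma^{-1}-\Sigma'^{-1}\|\le C\delta e^{2\log^2n}$.

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, with the same constant. So $\|T-T'\|_F$ is smaller than every power of $1/n$. Since $|\epsilon|^2+|z|^2=O_\PP(n)$, the bounds extend from the grid to $\Theta_n$. \qed

\subsection{Proof of Lemma \ref{l:wave}}

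Let $M_j$ be the Fourier multiplier $|\omega_j+\zeta|/|\omega_j|$. For $h\in C_c^\infty(\R^d)$ and $r\ge0$, we have $M_j^rh\to h$ in $L_2(\R^d)$. Writing competitors as $e_{\omega_j}a$ gives
\[
G_{e_{\omega_j}}(\lambda_j)/t_j=\inf_{a\in H^m(\R^d)}\{t_j^{-1}\|1-a\|_P^2+\|M_j^ma\|_{L_2(\R^d)}^2\}.
\]
For the upper bound, fix $a\in C_c^\infty(\R^d)$ close in $L_2(\R^d)$ to $1_\Omega\,p/(p+t)$. If $t=0$, choose it equal to one on $\Omega$, which is possible because $\partial\Omega$ has measure zero. The upper limit is then at most $\int_\Omega p/(p+t)$.

For the lower bound, let $a_j$ be an extension of $e_{-\omega_j}\Pi_{\lambda_j}e_{\omega_j}$ that attains the infimum up to $1/j$. Every subsequence has a further subsequence along which $a_j\rightharpoonup a$ in $L_2(\Omega)$ and $M_j^ma_j\rightharpoonup a'$ in $L_2(\R^d)$. For an integer $k\ge m/2$ and $h\in C_c^\infty(\Omega)$,
\[
\langle a_j,M_j^{2k}h\rangle=\langle M_j^ma_j,M_j^{2k-m}h\rangle .
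\]
The operator $M_j^{2k}$ is a differential operator, so $M_j^{2k}h$ is supported in $\Omega$. Passing to the limit gives $a=a'$ on $\Omega$.

If $t=0$, then $a_j\to1$ in $L_2(P)$, and the lower limit is at least $|\Omega|$. If $t>0$, weak lower semicontinuity bounds the lower limit from below by
\[
\int_\Omega\{t^{-1}p|1-a|^2+|a|^2\}\,dx\ge\int_\Omega\frac p{p+t}\,dx .
\]
The upper bound forces equality throughout. Hence $a=p/(p+t)$ and $\|1-a_j\|_P\to\|1-a\|_P$. Weak convergence together with convergence of norms gives $a_j\to a$ in $L_2(P)$. \qed

\end{document}
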